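# A TRANSPOSED LARGE DEVIATIONS PROGRAM FOR ADAPTIVE ORDINAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We study how fast the probability of false selection can decay when a fixed budget is spent adaptively on $d$ independent populations with general light-tailed distributions. Glynn and Juneja (2004) expressed the best rate of a static allocation as the value of a concave program. We show that the program relevant to adaptive sampling is its transpose, in which the best population and its competitor exchange weights in every pairwise rate function. For any distributions that satisfy their regularity assumption, consider the minimax rate over all labelings of populations with the same or smaller one-sided moment generating functions. This rate lies between one and three times the value of the transposed program. The two programs can differ by a factor approaching $d-1$ in either direction. We also find the exact fraction of the transposed rate that can be guaranteed in the worst case with less information. It is $1/(1+\sum_{k=1}^{d-1}1/k)$ when the distributions are unknown. It is $1/2$, over all regular one-parameter natural exponential families, when the family and the target rate are given.

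## 1 INTRODUCTION

A simulation user has $d\ge2$ competing designs, or populations, and wants the one whose output has the smallest mean. The populations can be sampled independently, $n$ samples are available in all, and a selection must then be made. For light-tailed outputs the probability of false selection, $P(FS)$, can be made to decay exponentially in $n$. The question is how large the exponent can be.

Glynn and Juneja (2004) answered this for static allocations. Let population 1 be the best, let $I_i$ be the rate function of the sample mean of population $i$, and put
$$G_j(a,b)=\inf_x\,\big(aI_1(x)+bI_j(x)\big).$$
If population $i$ receives a fraction $p_i$ of the budget and the smallest sample mean is selected, the exponent is $\min_{j\ge2}G_j(p_1,p_j)$. The best static exponent is therefore
$$\Gamma=\max_p\ \min_{2\le j\le d}G_j(p_1,p_j),$$
where $p$ ranges over probability vectors. This carried the Gaussian analysis of Chen et al. (2000) over to general distributions, and $\Gamma$ became the usual benchmark. The maximizer depends on the distributions and on which population is best. Glynn and Juneja proposed estimating it, and warned that the estimation would degrade performance.

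The loss is now known to be unavoidable. No procedure attains $\Gamma$ everywhere for two Bernoulli populations (Degenne 2023), or for three or more populations from a one-parameter exponential family (Goldberger 2026). In several standard models, consistent procedures that converge to the optimal allocation have exponent zero (Wu and Zhou 2018, Li and Wan 2026).

These results do not say what should replace $\Gamma$. When the divergences are comparable to squared gaps, the answer is known up to constants in terms of the gaps (Audibert, Bubeck and Munos 2010, Carpentier and Locatelli 2016). Khair and Komiyama (2026) obtain nearly sharp constants for Gaussian populations with a common variance. For general distributions the closest work is that of Barrier, Garivier and Stoltz (2023). They bound the exponent of successive rejects from below in terms of the numbers $G_j(1,1)$. Their converse bounds need extra assumptions on the procedure and, as they point out, do not match.

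In this paper we show that the right quantity is the *transposed rate*
$$\Gamma^\top=\max_p\ \min_{2\le j\le d}G_j(p_j,p_1).$$
Under the regularity assumption of Glynn and Juneja we prove three results, each for every $d$.

1. Let $E^*$ be the best exponent that one adaptive procedure can guarantee over all labelings of populations whose one-sided moment generating functions are no larger than the given ones. Then $\Gamma^\top\le E^*\le3\Gamma^\top$. No such statement holds for $\Gamma$, which can be too large or too small by a factor of order $d$, even for Bernoulli populations.
2. A procedure that knows nothing about the distributions can guarantee $\Gamma^\top/h_d$, where $h_d=1+\sum_{k=1}^{d-1}1/k$. No larger fraction can be guaranteed for all distributions, even if a target rate is announced in advance.
3. If the populations come from a known regular natural exponential family and a target $R\le\Gamma^\top$ is announced, a procedure that knows none of the means can guarantee $R/2$. No larger constant is valid for all families.

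The first result is a minimax statement, and we do not claim that its constant 3 is the best possible. The constants in the other two are exact.

The transposition differs from the familiar reversal of Kullback–Leibler arguments between the fixed-budget and fixed-confidence problems (Garivier and Kaufmann 2016). Here the rate functions are unchanged and only the weights move. In particular $\Gamma^\top=\Gamma$ when $d=2$, and also for Gaussian populations with a common variance, so the distinction is invisible in the two most studied cases.

Section 2 compares the two programs and collects the probabilistic estimates that we need. Sections 3, 4 and 5 prove the three results in the order listed.

## 2 RATE FUNCTIONS AND THE TRANSPOSED PROGRAM

### 2.1 Notation

A *configuration* $\nu=(\nu_1,\dots,\nu_d)$ is a vector of laws with finite means, exactly one of which is smallest. In formulas we label the populations so that $\mu_1<\mu_2\le\dots\le\mu_d$. Procedures do not know this labeling. Let $\Lambda_i$ be the log-moment generating function of $\nu_i$, and let $I_i(x)=\sup_\theta(\theta x-\Lambda_i(\theta))$. We use the assumption of Glynn and Juneja (2004).

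**Assumption 1** *For each $i$, the interval $[\mu_1,\mu_d]$ lies in the interior of the range of $\Lambda_i'$, taken over the interior of the domain of $\Lambda_i$.*

Each $I_i$ is then smooth and strictly convex on a neighborhood of $[\mu_1,\mu_d]$, with minimum $I_i(\mu_i)=0$. The function $G_j$ is continuous, concave, nondecreasing and homogeneous of degree one on $[0,\infty)^2$. It vanishes if $ab=0$. For $a,b>0$ it is positive, and its infimum is attained at a unique point, which lies in $(\mu_1,\mu_j)$. The maximizers in both programs therefore have positive entries.

Define the one-sided rate functions
$$I_1^+(x)=\sup_{\theta\ge0}(\theta x-\Lambda_1(\theta)),\qquad I_j^-(x)=\sup_{\theta\le0}(\theta x-\Lambda_j(\theta)).$$
The first is nondecreasing, equals $I_1$ to the right of $\mu_1$, and is zero to the left. The second is nonincreasing, equals $I_j$ to the left of $\mu_j$, and is zero to the right. Monotonicity gives, for $a,b>0$,
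$$G_j(a,b)\le aI_1^+(x)+bI_j^-(x)\qquad\text{for all real }x, \tag{1}$$
$$G_j(a,b)\ge\min\{aI_1(y),\,bI_j(y)\}\qquad\text{for all }y\in[\mu_1,\mu_j]. \tag{2}$$

A *procedure* $\pi$ specifies, for each $n$, a possibly randomized rule for taking $n$ samples sequentially and then selecting a population. Unneeded samples may be ignored. Its exponent at a configuration $\nu'$ is
$$e_\pi(\nu')=\liminf_{n\to\infty}-\tfrac1n\log P_{\nu'}(FS).$$
We write $N_k$ for the number of samples taken from population $k$, and $\bar X_k(t)$ for the mean of its first $t$ samples. Expressions of the form $t\,f(\bar X_k(t))$ are zero when $t=0$.

Call a law *of type 1* if its log-moment generating function is at most $\Lambda_1$ on $[0,\infty)$. Call it *of type $j$*, for $j\ge2$, if its log-moment generating function is at most $\Lambda_j$ on $(-\infty,0]$. Let $\mathcal C(\nu)$ be the set of configurations in which, after some relabeling, population $k$ is of type $k$ for every $k$. The population of type 1 is then the best. These are the configurations to which the Chernoff bounds for $\nu$ apply, and given the labels, the optimal static allocation for $\nu$ has exponent at least $\Gamma$ on all of them. The adaptive counterpart of $\Gamma$, with the labels withheld, is
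$$E^*(\nu)=\sup_\pi\ \inf_{\nu'\in\mathcal C(\nu)}e_\pi(\nu').$$

Finally, a *regular natural exponential family* consists of the laws $e^{\theta x-\kappa(\theta)}F(dx)$, where $F$ is nondegenerate and the set on which $\kappa$ is finite is an open interval. The means fill an open interval $\mathcal M$, and the member $F_m$ with mean $m$ increases stochastically with $m$. Every configuration in the family satisfies Assumption 1, and $I_i(x)=\mathrm{KL}(F_x\|\nu_i)$ for $x\in\mathcal M$ (see Barndorff-Nielsen 1978). The Bernoulli and Poisson families are examples, as are the Normal with known variance and the Gamma with known shape.

### 2.2 Comparing the Two Programs

Let $C=\min_j\max_{0\le q\le1}G_j(q,1-q)$. Both $\Gamma$ and $\Gamma^\top$ are at most $C$. Both are at least $C/(d-1)$, as is seen by averaging the $d-1$ allocations that are optimal for the separate pairs $(1,j)$. Their ratio thus lies between $1/(d-1)$ and $d-1$. Both extremes can be approached.

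**Example 1** Let $\nu_1$ be Bernoulli$(r)$ and let every competitor be Bernoulli$(s)$, with $r<s$. With $\alpha=a/(a+b)$,
$$G_j(a,b)=-(a+b)\log\big[r^\alpha s^{1-\alpha}+(1-r)^\alpha(1-s)^{1-\alpha}\big].$$
This is at most $a\log(1/r)+b\log(1/s)$, and for $a,b>0$ it tends to $a\log(1/r)$ as $s\to1$. Hence
$$\Gamma\to\log(1/r),\qquad\Gamma^\top\to\frac{\log(1/r)}{d-1}\qquad(s\to1).$$
In the same way $G_j(a,b)\to-b\log(1-s)$ as $r\to0$, and
$$\Gamma\to\frac{-\log(1-s)}{d-1},\qquad\Gamma^\top\to-\log(1-s)\qquad(r\to0).$$

### 2.3 Two Probabilistic Estimates

Fix a member of $\mathcal C(\nu)$, labeled by type, and put
$$Z_1=\max_{t\le n}\,tI_1^+(\bar X_1(t)),\qquad Z_j=\max_{t\le n}\,tI_j^-(\bar X_j(t))\quad(j\ge2).$$
These are defined from the first $n$ samples of each population, whether or not the procedure observes them. For $0<\epsilon<1$ let
$$L=L(n,\epsilon)=\log(1/\epsilon)+\sqrt{2d\log(1/\epsilon)}+d\log(en).$$

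**Lemma 1** *The event $\mathcal E=\{\sum_kZ_k\le L\}$ has probability at least $1-\epsilon$.*

**Proof** For $z\ge0$, the set $\{x:tI_1^+(x)>z\}$ is an upper half-line. At each of its points, Chernoff's bound gives $P(\bar X_1(t)\ge x)\le e^{-z}$. Hence $P(tI_1^+(\bar X_1(t))>z)\le e^{-z}$ and $P(Z_1>z)\le ne^{-z}$. The same holds for each $Z_j$.

The $Z_k$ are independent, so their sum is stochastically smaller than $d\log n$ plus a sum of $d$ standard exponentials. The latter sum exceeds $d+\sqrt{2du}+u$ with probability at most $e^{-u}$ (Laurent and Massart 2000, Lemma 1). Take $u=\log(1/\epsilon)$. $\square$

We will prove guarantees of the form "$P(FS)\le\epsilon$ whenever $nR-c>L(n,\epsilon)$", with $c$ independent of $n$. The choice $\log(1/\epsilon)=nR-n^{2/3}$ turns any such guarantee into an exponent of at least $R$.

The second estimate is a version of the usual change of measure (Kaufmann, Cappé and Garivier 2016, Komiyama, Tsuchiya and Honda 2022).

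**Lemma 2** *Fix a procedure $\pi$ and laws $\lambda=(\lambda_1,\dots,\lambda_d)$. There are an index $i$ and a probability vector $w$ such that*
$$e_\pi(\nu')\le\sum_kw_k\,\mathrm{KL}(\lambda_k\|\nu'_k)$$
*for every configuration $\nu'$ whose best population is not $i$ and for which these divergences are finite. If $\lambda$ is a configuration with $e_\pi(\lambda)>0$, then $i$ may be taken to be its best population.*

**Proof** Choose $i$ and a subsequence of budgets along which the event $A_n$ that $i$ is selected has $P_\lambda(A_n)\ge1/d$. If $e_\pi(\lambda)>0$, the best population of $\lambda$ qualifies. Along a further subsequence, $E_\lambda[N_k\mid A_n]/n\to w_k$ for all $k$.

Let $Y_n$ be the log-likelihood ratio of the observations under $\lambda$ against $\nu'$. By Jensen's inequality,
$$P_{\nu'}(FS)\ge E_\lambda[e^{-Y_n};A_n]\ge\tfrac1d\exp\big(-E_\lambda[Y_n\mid A_n]\big).$$
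Now $Y_n=\sum_kN_k\mathrm{KL}(\lambda_k\|\nu_k')+\sum_kS_k(N_k)$, where each $S_k$ is, under $\lambda$, a random walk with integrable centered steps. Truncation and Doob's inequality give $E_\lambda\max_{t\le n}|S_k(t)|=o(n)$. Conditioning on $A_n$ multiplies this by at most $d$, and the result follows. $\square$

## 3 OPTIMAL ADAPTIVE RATE

The reason for the transposition can be seen informally. A procedure that does not know the labels must go on sampling population $j$ until the data rule out its being the best. If its sample mean stays near $x$, this takes $t_j$ samples, where $t_jI_1(x)\approx\log(1/\epsilon)$. The rate function of the best population is thus multiplied by the sample size of the competitor.

The test is prolonged when population $j$ looks better than it is, an event with logarithmic cost $t_jI_j(x)$. These costs add over the competitors and are drawn from a single allowance $\log(1/\epsilon)$. All the $I_j$ therefore carry one common multiplier, which is the role of $p_1$ in $G_j(p_j,p_1)$. The following theorem shows that this reasoning is correct up to an absolute constant.

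**Theorem 1** *Under Assumption 1,*
$$\Gamma^\top\le E^*(\nu)\le3\Gamma^\top.$$
*If the $\nu_k$ belong to one regular natural exponential family, the upper bound remains true when $\mathcal C(\nu)$ is reduced to the relabelings of $\nu$ and of the configurations obtained from $\nu$ by replacing the law of one competitor by $\nu_d$.*

The lower bound follows from Lemma 3. The upper bound is proved after Lemma 4.

Consider the following scan, of a kind classical in sequential search (Zigangirov 1966). Take the populations one at a time, in any fixed order. Sample the current population until its sample size $t$ and sample mean $\bar X$ satisfy $tI_1^+(\bar X)>L$, then abandon it and move to the next. Select the population that supplied the last sample. The scan uses only $\Lambda_1$ and $L$.

**Lemma 3** *Under Assumption 1, if $(n-d)\Gamma^\top>L(n,\epsilon)$, then the scan has $P(FS)\le\epsilon$ throughout $\mathcal C(\nu)$.*

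**Proof** Work on $\mathcal E$. Since $Z_1\le L$, the best population is never abandoned. A false selection therefore means that all $n$ samples went to competitors.

Put $t_j=(N_j-1)^+$. Competitor $j$ had not been abandoned after $t_j$ samples, so $t_jI_1^+(\bar X_j(t_j))\le L$. If $p$ attains $\Gamma^\top$, then (1) gives
$$t_j\Gamma^\top\le t_jG_j(p_j,p_1)\le p_jL+p_1Z_j.$$
Summing over $j\ge2$ yields $(n-d)\Gamma^\top\le(1-p_1)L+p_1L=L$, a contradiction. $\square$

**Lemma 4** *Let $j\ge2$ and $x\in(\mu_1,\mu_j)$. There is a law $\lambda^x$ such that*
$$\inf_{P\text{ of type }1}\mathrm{KL}(\lambda^x\|P)\le I_1(x),\qquad\inf_{Q\text{ of type }j}\mathrm{KL}(\lambda^x\|Q)\le I_j(x).$$
*In a regular natural exponential family one may take $\lambda^x=F_x$, $P=\nu_1$ and $Q=\nu_j$.*

**Proof** The last statement was noted in Section 2.1. In general, let $\lambda^x$ be the point mass $\delta_x$. For $c>I_1(x)$ put
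$$P=e^{-c}\delta_x+(1-e^{-c})\delta_{-M},$$
so that $\mathrm{KL}(\delta_x\|P)=c$. We claim that $P$ is of type 1 when $M$ is large.

For $\theta\ge0$ we have $\Lambda_1(\theta)\ge\theta\mu_1$ and $\theta x-\Lambda_1(\theta)\le I_1(x)$. Hence
$$e^{-\Lambda_1(\theta)}E_Pe^{\theta X}\le e^{-c+\min\{\theta(x-\mu_1),\,I_1(x)\}}+(1-e^{-c})e^{-\theta(M+\mu_1)}.$$
Let $\theta_0=I_1(x)/(x-\mu_1)>0$. The right side equals 1 at $\theta=0$ and is convex on $[0,\theta_0]$. For large $M$ it is less than 1 at $\theta_0$ and decreasing beyond $\theta_0$. It is therefore at most 1 everywhere, which proves the claim. Let $c\downarrow I_1(x)$. The construction of $Q$ is the mirror image. $\square$

**Proof of the upper bound in Theorem 1** Suppose that $\inf_{\mathcal C(\nu)}e_\pi>\gamma>0$. We show that $\Gamma^\top\ge\gamma/3$. Put $\psi_j(q)=G_j(q,1-q)$.

*Step 1: a single competitor.* Fix $j\ge2$. Let $x\in(\mu_1,\mu_j)$ be the point where $I_1(x)=I_j(x)$, and choose $q_j^*\in(0,1)$ with $q_j^*I_1'(x)+(1-q_j^*)I_j'(x)=0$. Then $\psi_j(q_j^*)=I_1(x)=I_j(x)$.

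Apply Lemma 2 with $\lambda^x$ in positions 1 and $j$, and with $\nu_l$ in every other position $l$. The laws $P$ and $Q$ of Lemma 4 can be placed in positions 1 and $j$ in either order. Both orders give members of $\mathcal C(\nu)$, and in at least one of them the best population is not $i$. Therefore
$$\gamma<\inf_{\mathcal C(\nu)}e_\pi\le\psi_j(q_j^*). \tag{3}$$

Since $\psi_j(0)=0$, there is $q_j\in(0,q_j^*)$ with $\psi_j(q_j)=\gamma$. Let $x_j$ attain the infimum in $\psi_j(q_j)$, and put $\alpha_j=I_1(x_j)$ and $\beta_j=I_j(x_j)$. The line $q\mapsto q\alpha_j+(1-q)\beta_j$ lies above $\psi_j$. It equals $\gamma$ at $q_j$ and exceeds $\gamma$ at $q_j^*$, so its slope is positive. Thus
$$q_j(\alpha_j-\beta_j)=\gamma-\beta_j>0. \tag{4}$$

*Step 2: all competitors together.* Let $\nu_*$ be a law that is of type $j$ for every $j\ge2$. In general $\delta_{\mu_d}$ will do, and in an exponential family we take $\nu_d$. Apply Lemma 2 with $\nu_*$ in position 1 and $\lambda^{x_l}$ in position $l$ for $l\ge2$. Let $i$ and $w$ be the result, and put $J=\{2,\dots,d\}\setminus\{i\}$.

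For $j\in J$, form a configuration as follows. Position $j$ gets the type 1 law of Lemma 4 for $x_j$. Position 1 keeps $\nu_*$, which serves as type $j$. Every other position $l$ gets the type $l$ law of Lemma 4 for $x_l$. This configuration belongs to $\mathcal C(\nu)$, and its best population is $j\ne i$. With $\bar\beta=\sum_{l\ge2}w_l\beta_l$, Lemmas 2 and 4 give
$$\gamma-\bar\beta\le w_j(\alpha_j-\beta_j).$$
Multiply by $q_j$, sum over $J$, and use (4):
$$(\gamma-\bar\beta)\sum_{j\in J}q_j\le\sum_{j\in J}w_j(\gamma-\beta_j)\le\sum_{l\ge2}w_l(\gamma-\beta_l)\le\gamma-\bar\beta.$$
By (4), $\bar\beta<\gamma$. Hence
$$\sum_{j\in J}q_j\le1. \tag{5}$$

*Step 3: an allocation.* At most one competitor is missing from $J$, and its $q_j$ is less than 1. So $\sum_{j\ge2}q_j\le2$. Let $p$ be proportional to $(1,q_2,\dots,q_d)$. Then
$$G_j(p_j,p_1)\ge\tfrac13G_j(q_j,1)\ge\tfrac13\psi_j(q_j)=\gamma/3\qquad\text{for every }j\ge2.$$
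In an exponential family, only the configurations listed in the theorem were used. $\square$

When $d=2$, inequality (3) shows that $E^*=\Gamma^\top$. The lower bound is also asymptotically exact when there are many identical competitors.

**Example 2** Let $\nu_2=\dots=\nu_d$ and $d\ge3$. We have $\gamma=\psi_j(q_j)\le q_jI_1(\mu_2)$, so (5) gives $E^*\le I_1(\mu_2)/(d-2)$.

For fixed $b>0$, $G_2(a,b)/a\to I_1(\mu_2)$ as $a\to0$. Taking $p_1$ small and fixed, and dividing the rest equally, gives a matching lower bound on $\Gamma^\top$. Thus, as $d\to\infty$,
$$dE^*\to I_1(\mu_2),\qquad d\Gamma^\top\to I_1(\mu_2),\qquad d\Gamma\to I_2(\mu_1).$$
The last limit follows in the same way from the bound $G_2(p_1,p_j)\le p_jI_2(\mu_1)$.

For the Bernoulli parameters $0.92$ and $0.99$ considered by Glynn and Juneja (2004), $I_1(\mu_2)\approx0.052$ and $I_2(\mu_1)\approx0.099$. For large $d$, the static benchmark overstates the attainable rate by a factor of about 1.9.

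With identical competitors in an exponential family, the upper bound uses only relabelings of $\nu$. In the first limit of Example 1, even a procedure that knows both Bernoulli parameters cannot guarantee more than about $3/(d-1)$ of $\Gamma$ over the $d$ possible positions of the best population.

## 4 SELECTION WHEN THE DISTRIBUTIONS ARE UNKNOWN

The scan requires $\Lambda_1$. We now ask how much of $\Gamma^\top$ survives when nothing is known.

We use the successive rejects procedure of Audibert, Bubeck and Munos (2010) with the schedule
$$n_k=\left\lfloor\frac n{(k-1)h_d}\right\rfloor,\qquad k=d,d-1,\dots,2.$$
When $k$ populations remain, each is brought up to $n_k$ samples, and one with the largest sample mean is dropped. The last survivor is selected. The number of samples used is $n_2+\sum_{k=2}^dn_k\le n$.

**Theorem 2** *(a) Under Assumption 1, this procedure has $P(FS)\le\epsilon$ throughout $\mathcal C(\nu)$ whenever $(n/h_d-d)\Gamma^\top>L(n,\epsilon)$. In particular, its exponent is at least $\Gamma^\top/h_d$.*

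*(b) Let $R>0$ and $\rho>1/h_d$. No procedure, even one designed for this $R$, has exponent at least $\rho R$ at every configuration that satisfies Assumption 1 and has $\Gamma^\top\ge R$.*

Part (a) uses the joint deviation of all the surviving populations, as do Wang, Tzeng and Proutiere (2023) and Khair and Komiyama (2026). Part (b) combines the one-population-at-a-time alternatives of Carpentier and Locatelli (2016) with the device of placing mass far away, used by Glynn and Juneja (2015).

**Proof of (a)** Suppose that population 1 is dropped when $k$ populations remain. Let $S$ be the set of the other $k-1$, and let $x=\bar X_1(n_k)$. Then $\bar X_j(n_k)\le x$ for $j\in S$. If $p$ attains $\Gamma^\top$, monotonicity and (1) give
$$\frac1{n_k}\sum_lZ_l\ \ge\ I_1^+(x)+\sum_{j\in S}I_j^-(x)\ \ge\ \sum_{j\in S}\big(p_jI_1^+(x)+p_1I_j^-(x)\big)\ \ge\ (k-1)\Gamma^\top.$$
Since $(k-1)n_k\ge n/h_d-d$, this cannot happen on $\mathcal E$. $\square$

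**Proof of (b)** Suppose that $\pi$ has the stated exponents. Fix $\eta>0$, and choose $\delta\in(0,1)$ with $(1-\delta)(1+\eta)>1$. For large $M$, let $\lambda_k$ be the Gaussian law $N(k,M^{-2})$. The configuration $\lambda$ has $\Gamma^\top\ge R$, so Lemma 2 applies with $i=1$ and some $w$.

Put $c_1=(1+\eta)R$ and $c_k=(1+\eta)(k-1)R$ for $k\ge2$. Let $\nu^{(k)}$ be $\lambda$ with $\lambda_k$ replaced by
$$H_k=e^{-c_k}\lambda_k+(1-e^{-c_k})N(m_k,M^{-2}),\qquad m_1=M,\quad m_k=-M\ \ (k\ge2).$$
Each $\nu^{(k)}$ satisfies Assumption 1, and $\mathrm{KL}(\lambda_k\|H_k)\le c_k$. We check that each has $\Gamma^\top\ge R$ when $M$ is large.

Let $k\ge2$, so that population $k$ is the best in $\nu^{(k)}$. At $\theta=M^{-1/2}$ the log-moment generating function of $H_k$ tends to $-c_k$. Hence the rate function of $H_k$ at 0 is at least $c_k-o(1)$. At $k+\frac12$ it is at least $M^2/8$.

Give weight $(1-\delta)/(k-1)$ to each population $j<k$, and divide $\delta$ equally among the others. Apply (2) with $y=0$ for $j<k$, and with $y=k+\frac12$ for $j>k$. The rate function of $\lambda_j$ tends to infinity at these points, so
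$$\Gamma^\top\ge\frac{(1-\delta)c_k}{k-1}-o(1)>R.$$

In $\nu^{(1)}$ the best population is 2. Give it weight $1-\delta$, divide $\delta$ equally among the others, and apply (2) with $y=5/2$. Taking $\theta=-M^{-1/2}$ shows that the rate function of $H_1$ at $y$ is at least $c_1-o(1)$. All the other rate functions tend to infinity there. In the transposed program the rate function of a competitor is multiplied by the weight of the best population, so $\Gamma^\top\ge(1-\delta)c_1-o(1)>R$.

Population 1 is the best in none of the $\nu^{(k)}$. Lemma 2 therefore gives $\rho R\le w_kc_k$ for every $k$, and
$$1=\sum_kw_k\ge\frac{\rho\,h_d}{1+\eta}.$$
Letting $\eta\to0$ contradicts $\rho>1/h_d$. $\square$

Theorems 1 and 2 show that one distribution-free procedure is within a factor $3h_d$ of $E^*(\nu)$ for every $\nu$ satisfying Assumption 1. The guarantee of Barrier, Garivier and Stoltz (2023) is the minimum of the $G_j(1,1)$, each divided by its rank and by a factor of order $\log d$. In the second limit of Example 1, it is smaller than the bound in (a) by a factor of order $d$.

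## 5 EXPONENTIAL FAMILIES WITH A PRESCRIBED ERROR PROBABILITY

We now suppose that the populations belong to a known regular natural exponential family and that $\epsilon$ is prescribed. The means are unknown. In this setting the logarithmic loss of Section 4 disappears.

Let $D(x,m)$ be the rate function of $F_m$ at $x$, and put $D^+(x,m)=D(x,m)\mathbf 1\{x>m\}$. Thus $D^+(x,\mu_1)=I_1^+(x)$. If $\theta(m)$ is the natural parameter of $F_m$ and $\kappa^*$ is the convex conjugate of $\kappa$, then
$$D(x,m)=\kappa^*(x)-\theta(m)x+\kappa(\theta(m)). \tag{6}$$
A sample mean $x$ lies almost surely in $\mathcal M$, or at an endpoint of $\mathcal M$ that is an atom of $F$. For such $x>\inf\mathcal M$, the function $D(x,m)$ decreases continuously and strictly from $\infty$ to 0 as $m$ increases from $\inf\mathcal M$ to $x$.

Define $B_k(t)$ to be the unique $m<\bar X_k(t)$ with $tD(\bar X_k(t),m)=L$. If $t=0$ or $\bar X_k(t)=\inf\mathcal M$, put $B_k(t)=\inf\mathcal M$. For $m\in\mathcal M$,
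$$B_k(t)\le m\iff tD^+(\bar X_k(t),m)\le L. \tag{7}$$

The *index procedure* always samples a population whose current $B_k$ is smallest. It selects the population with the most samples, and in case of a tie, the one that reached this number first. Its ingredients are known. They are the Kullback–Leibler index (Lai 1987, Cappé et al. 2013), the constant exploration level of UCB-E (Audibert, Bubeck and Munos 2010), and the most-sampled selection rule (Bubeck, Munos and Stoltz 2011).

Put
$$\Gamma^\circ=\max_p\ \min_{j\ge2}\ \min\Big\{G_j(p_j,p_1),\ \frac{p_1+p_j}2\,G_j(1,1)\Big\}.$$
Since $G_j(p_j,p_1)\le(p_1+p_j)G_j(1,1)$, we have $\Gamma^\top/2\le\Gamma^\circ\le\Gamma^\top$.

**Theorem 3** *(a) In every regular natural exponential family, the index procedure has $P(FS)\le\epsilon$ whenever $(n-d)\Gamma^\circ>L(n,\epsilon)$. Hence, for each $R>0$, a procedure that depends only on the family and on $R$ has exponent at least $R/2$ at every configuration of the family with $\Gamma^\top\ge R$.*

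*(b) For every $d\ge2$ and $\rho>1/2$, there are a family and an $R>0$ for which no procedure has exponent at least $\rho R$ at all such configurations.*

Unlike the scan, the index procedure may spend many samples on the best population and still select another. The next lemma allows us to account for those samples.

**Lemma 5** *Let $t\ge s\ge0$ and $m\in\mathcal M$. If $B_i(t)\le B_1(s)\le m$, then*
$$tD^+(\bar X_i(t),m)\le sD^+(\bar X_1(s),m).$$

**Proof** We may assume that $t\ge1$ and $x=\bar X_i(t)>m$. Then $u=B_i(t)$ lies in $\mathcal M$, and $tD(x,u)=L$. Since $B_1(s)\ge u$, we have $s\ge1$, $y=\bar X_1(s)>u$ and $sD(y,u)\ge L$. As $s\le t$, it follows that $D(y,u)\ge D(x,u)$, and so $y\ge x$.

Put $f(v)=tD(x,v)-sD(y,v)$. By (6), $f$ is $(t-s)\kappa(\theta(v))$ plus an affine function of $\theta(v)$, so it is convex in $\theta(v)$. Also $f(u)\le0$, and $\limsup_{v\uparrow x}f(v)\le0$ because $D(x,v)\to0$. Since $u\le m<x$, convexity gives $f(m)\le0$. This is the assertion, as both $x$ and $y$ exceed $m$. $\square$

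**Proof of Theorem 3(a)** Work on $\mathcal E$, and suppose that $i\ne1$ is selected. Let $p$ attain $\Gamma^\circ$, and put $t_j=(N_j-1)^+$. By (7) and $Z_1\le L$, the index of population 1 never exceeds $\mu_1$.

Consider first a competitor $j\ne i$. If it was sampled at all, its index just before its last sample was at most $\mu_1$. Hence $t_jI_1^+(\bar X_j(t_j))\le L$, and (1) gives
$$t_j\Gamma^\circ\le p_jL+p_1Z_j. \tag{8}$$

Next let $s$ be the sample size of population 1 just before the last sample from $i$. The selection rule implies $s\le t_i$, and the sampling rule implies $B_i(t_i)\le B_1(s)\le\mu_1$. Lemma 5 gives $t_iI_1^+(\bar X_i(t_i))\le Z_1$. By (1), $t_iG_i(1,1)\le Z_1+Z_i$. Therefore
$$2t_i\Gamma^\circ\le(p_1+p_i)(Z_1+Z_i)\le p_iL+p_1(Z_1+Z_i). \tag{9}$$

Since $N_1\le N_i$, we have $n-d\le2t_i+\sum_{j\ne1,i}t_j$. Adding (9) to the inequalities (8) yields
$$(n-d)\Gamma^\circ\le(1-p_1)L+p_1\sum_kZ_k\le L,$$
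a contradiction. $\square$

**Proof of Theorem 3(b)** Take the family on $\{-1,0,1\}$ with probabilities proportional to $(\eta e^{-\theta},1,\eta e^\theta)$. It contains the four laws
$$U\propto(\eta,1,\eta),\qquad V_-\propto(1,1,\eta^2),\qquad V_+\propto(\eta^2,1,1),\qquad W\propto(\eta^4,\eta,1).$$
As $\eta\to0$ they converge to $\delta_0$, the uniform law on $\{-1,0\}$, the uniform law on $\{0,1\}$, and $\delta_1$. Their log-moment generating functions converge pointwise. Hence, at each point, the lower limit of each rate function is at least the rate function of the limiting law. Also $\mathrm{KL}(U\|V_\pm)\to\log2$.

Fix $R$ with $(\log2)/(2\rho)<R<\log2$. Consider the two configurations
$$(V_-,U,W,\dots,W)\qquad\text{and}\qquad(U,V_+,W,\dots,W).$$
Let $\delta>0$ be small. In each configuration give $U$ the weight $1-\delta$, and divide $\delta$ equally among the other populations. For the pair formed by the first two populations, apply (2) with $y=-\delta$ in the first configuration and $y=\delta$ in the second. For the competitors $W$, use $y=1/2$.

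At these points all the rate functions tend to infinity, except that of $V_\pm$ at $\pm\delta$. The lower limit of that one approaches $\log2$ as $\delta\to0$, and in the transposed program it is multiplied by the weight of $U$. So both configurations have $\Gamma^\top\ge R$ when $\delta$, and then $\eta$, are small enough.

Given a procedure, apply Lemma 2 to $\lambda=(U,U,W,\dots,W)$. Choose $k\in\{1,2\}$ with $k\ne i$, and let $k'$ be the other element of $\{1,2\}$. Relabel the two configurations so that position $k$ is the best in both. Their exponents are at most $w_k\mathrm{KL}(U\|V_-)$ and $w_{k'}\mathrm{KL}(U\|V_+)$, respectively. The smaller of these is at most $\frac12\log2+o(1)$, uniformly over procedures. This is less than $\rho R$ for small $\eta$. $\square$

The factor $1/2$ is a worst case. There is no loss whenever some maximizer of the transposed program satisfies $(p_1+p_j)G_j(1,1)/2\ge\Gamma^\top$ for all $j\ge2$. By concavity, this holds when every $G_j$ is symmetric, as it is for Gaussian populations with a common variance.

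In the setting of Example 2, with the populations in an exponential family, the allocations used there also give $d\Gamma^\circ\to I_1(\mu_2)$. With a suitable target, the index procedure then attains the minimax rate to first order as $d\to\infty$, without knowing any of the means.
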